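# A Short Cascade Proof of Ultimate Boundedness for Flexible Formation of Fixed-Wing UAVs with Bounded Command Rates

Claude

*Autonomous unpublished manuscript*

*Abstract—* This paper gives one short stability proof for both loops of the integrated guidance and control (IGC) law of Ranjan, Sinha, and Cao. As in their analysis, the control law is assumed to remain well defined and the virtual commands to have bounded rates. The errors then form a cascade, each stage of which is bounded by completing the same square. The range theorem is proved under its original hypotheses, with a smaller ultimate bound. For the bearing loop, uniform ultimate boundedness and strict constraint satisfaction are also proved under the original hypotheses. The particular ultimate set claimed for that loop does not follow from those hypotheses and the strict-feedback structure. We recover it under three conditions, on the switching, attitude, and bearing gains, and give strict-feedback examples showing that none can be dropped.

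## I. Introduction

Flexible formation lets a follower aircraft move within a set of positions behind its leader. In [1], Ranjan, Sinha, and Cao proposed an IGC law for this task, in which the throttle regulates the range and the control surfaces regulate two bearing angles. The design combines dynamic surface control [2] with the logarithmic barrier of [3]. Its guarantees are two theorems on uniform ultimate boundedness, one for each loop. Each is argued by differentiating a five-term Lyapunov function and distributing six cross terms among the gains. The bearing constraints are then referred to a separate barrier lemma. We know of no other proof of these theorems.

Related designs have been analyzed in other ways. Dynamic surface control was studied through singular perturbations in [4] and through contraction in [5]. Series connections preserve input-to-state stability [6], and the use of cascades in backstepping is surveyed in [7]. The work closest to ours in method is that of Yan and Hou [8], who bounded each stage of a different IGC law by one quadratic estimate and joined the stages with a small-gain theorem. The logarithmic inequality that turns a barrier estimate into a linear differential inequality appears in [9]. We borrow these ideas and claim none of them as new.

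This work is motivated by the observation that, under the bounded-rate assumption of [1], the errors can be estimated one after another. No composite Lyapunov function, small-gain theorem, or barrier lemma is needed. The contributions, all under that assumption and for well-defined closed-loop solutions, are as follows:

- We reduce both loops to one elementary estimate, which is proved in full.
- We prove the range theorem [1, Theorem 1] as stated, with a smaller bound.
- We prove ultimate boundedness and constraint satisfaction for the bearing loop under the hypotheses of [1, Theorem 2].
- We obtain the ultimate set of that theorem under three further gain conditions, and show that it can fail for strict-feedback systems when any one is omitted.

## II. Problem Formulation

In this section, we write both loops in a common form, derive the error dynamics, and state the objective of the analysis.

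### A. Range and Bearing Dynamics

The systems (28) and (43) of [1] both have the form

$$
\dot e=f_0+G_0h_1(x_1)+d_0,\quad \dot x_1=f_1+G_1h_2(x_2)+d_1,\quad \dot x_2=f_2+G_2u+d_2. \tag{1}
$$

The coefficients and the residuals $d_i$ may depend on time and on the whole state.

In the *range loop*, the scalars $e,x_1,x_2,u$ are the range error, speed, propeller speed, and throttle. The map $h_1$ is the identity, and $h_2$ is the thrust.

In the *bearing loop*, $e=(e_\gamma,e_\chi)$ is the bearing error, constrained to the box $|e_j|<\bar e_j$ for $j\in\{\gamma,\chi\}$. The vector $x_1=(\alpha,\beta,\mu)$ contains the angle of attack, sideslip, and velocity roll angle. The vectors $x_2$ and $u$ contain the body rates and surface deflections. Here $h_1(x_1)=(\alpha\cos\mu,\alpha\sin\mu)$, the map $h_2$ is the identity, and

$$
G_1=\begin{bmatrix}-\cos\alpha\tan\beta&1&-\sin\alpha\tan\beta\\ \sin\alpha&0&-\cos\alpha\\ \cos\alpha\sec\beta&0&\sin\alpha\sec\beta\end{bmatrix}. \tag{2}
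$$

### B. Closed-Loop Error Dynamics

Let $x_{id}$ and $x_{ic}$, $i=1,2$, be the virtual commands and their filtered values. Set $s_i=x_i-x_{ic}$ and $y_i=x_{ic}-x_{id}$. Let $n(x)=x/\|x\|$ for $x\ne0$, and allow $n(0)$ to be any vector of norm at most one, so that sliding motions are included. The controller of [1] is

$$
\begin{aligned}
G_0h_1(x_{1d})&=-f_0-K_0Be-k_0B\,n(e),\\
G_1h_2(x_{2d})&=-f_1-K_1s_1-k_1n(s_1)+\dot x_{1c},\\
G_2u&=-f_2-K_2s_2-k_2n(s_2)+\dot x_{2c},\\
\tau_i\dot x_{ic}&=x_{id}-x_{ic},\qquad x_{ic}(0)=x_{id}(0).
\end{aligned} \tag{3}
$$

The $K_i$ and $\tau_i$ are constant positive diagonal matrices, and the $k_i$ are positive constants. In the range loop $B=1$, and in the bearing loop $B=\operatorname{diag}\big((\bar e_j^2-e_j^2)^{-1}\big)$.

*Remark 1* We have corrected evident misprints in [1]: $f_1$ for $f_0$ in (34a), a cosine for the sine in $h_1$, and $x_{2d}$ for $x_{2c}$ in (60). The command $x_{1d}$ is understood to solve the first line of (3), and matrix sizes are those dictated by $e\in\mathbb R^2$.

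Choose mean-value matrices $P_i$ with $h_i(x_i)-h_i(x_{id})=P_i(x_i-x_{id})$, and put $M_0=G_0P_1$ and $M_1=G_1P_2$. In the notation of [1], the pair $(M_0,M_1)$ is $(g_0^r,\,g_1^rP_r)$ for the range and $(\mathbf G_0^\sigma\mathbf P,\,\mathbf G_1^\sigma)$ for the bearing. Since $x_i-x_{id}=s_i+y_i$, substituting (3) in (1) gives

$$
\begin{aligned}
\dot y_i&=-\tau_i^{-1}y_i-\dot x_{id},\\
\dot s_2&=-K_2s_2+\rho_2,\\
\dot s_1&=-K_1s_1+M_1(s_2+y_2)+\rho_1,\\
\dot e&=-K_0Be+M_0(s_1+y_1)+\rho_0,
\end{aligned} \tag{4}
$$

where $\rho_0=d_0-k_0B\,n(e)$ and $\rho_i=d_i-k_in(s_i)$ for $i=1,2$.

A *solution* is a locally absolutely continuous trajectory on $[0,T)$, $T\le\infty$, that satisfies (1) and (3) almost everywhere. For the bearing loop, the controller is defined only while $e$ is in the box, and we will show that $e$ cannot approach its boundary. As in [1], solvability of (3) is presupposed. Inequalities involving the state are required almost everywhere along the solution.

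*Assumption 1* ([1, Assumptions 1 and 2]) The commands $x_{id}$ are locally absolutely continuous, and $\|\dot x_{id}\|\le\epsilon_i$ for constants $\epsilon_i>0$.

### C. Objective of the Analysis

Put $E=\epsilon_1^2+\epsilon_2^2$. For a design constant $w>0$, both theorems of [1] name the ultimate set

$$
\Omega=\Big\{\|e\|^2+\sum_{i=1}^2\big(\|s_i\|^2+\|y_i\|^2\big)\le E/w\Big\}. \tag{5}
$$

Fix the design constants and any compact set of initial errors, with $e(0)$ inside the box in the bearing case. Consider all solutions that start in this set and satisfy the hypotheses in force.

*Definition 1* For a nonnegative signal $q$, write $q\lhd m$ if $q(t)\le b(t)$ almost everywhere on $[0,T)$, where $b:[0,\infty)\to[0,\infty)$ is continuous, is the same for all these solutions, and has a limit at most $m$ as $t\to\infty$.

Such bounds can be added, scaled, and combined with the triangle inequality. If $q$ is continuous and $q\lhd m<m'$, then $q$ is uniformly bounded and stays below $m'$ after a time common to all the solutions. When $m$ does not depend on the initial set, this is uniform ultimate boundedness.

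Our only tool is the following variant of the standard input-to-state estimate (compare [8, Theorem 2]).

**LEMMA 1** *Let $\dot x=-Kz+Mv+\rho$, where $K$ is symmetric and $2z=\nabla\Phi(x)$ for a $C^1$ function $\Phi$ on the domain of $x$. Suppose that, for constants $a,c>0$ and $\delta\ge0$,*

$$
\|x\|^2\le a^2\Phi(x)\le a^4\|z\|^2,\qquad 2K\succeq MM^\top+cI,\qquad z^\top\rho\le\delta. \tag{6}
$$

*If $\|v\|^2\lhd m$, then $a^{-4}\|x\|^2\le a^{-2}\Phi(x)\lhd(m+2\delta)/c$.*

*Proof:* Let $b$ bound $\|v\|^2$ as in Definition 1, and put $\lambda=c/a^2$. Completing the square gives

$$
\dot\Phi=2z^\top\dot x\le-\|M^\top z-v\|^2-c\|z\|^2+\|v\|^2+2\delta\le-\lambda\Phi+b+2\delta.
$$

Let $\Phi_0$ be the maximum of $\Phi$ on the initial set. Integration yields

$$
\Phi(x(t))\le\Phi_0\exp(-\lambda t)+\int_0^t\exp(-\lambda\sigma)\big(b(t-\sigma)+2\delta\big)\,d\sigma.
$$

Since $b$ is bounded, dominated convergence shows that the right side has a limit at most $(m+2\delta)/\lambda$. ∎

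For $y_i$, $s_i$, and the range error, we use $\Phi(x)=\|x\|^2$, so that $z=x$ and $a=1$. For the bearing error, we use

$$
\Phi(e)=-\sum_j\log\big(1-e_j^2/\bar e_j^2\big),\qquad z=Be,\qquad a=\max(\bar e_\gamma,\bar e_\chi). \tag{7}
$$

This choice also satisfies the first condition in (6). Indeed, put $\xi=e_j^2/\bar e_j^2$. The inequality $\log\theta\le\theta-1$, at $\theta=1-\xi$ and at $\theta=(1-\xi)^{-1}$, gives

$$
\frac{e_j^2}{a^2}\le\xi\le-\log(1-\xi)\le\frac{\xi}{(1-\xi)^2}=\bar e_j^2z_j^2\le a^2z_j^2,
$$

and we sum over $j$.

## III. Main Results

In this section, we first apply Lemma 1 down the cascade (4), and then check the resulting conditions for each controller.

### A. An Estimate Common to Both Loops

**PROPOSITION 1** *Consider either loop under Assumption 1. Suppose that $(Be)^\top\rho_0\le0$, that $s_i^\top\rho_i\le0$ for $i=1,2$, and that*

$$
2K_0\succeq M_0M_0^\top+wI,\quad 2K_1\succeq M_1M_1^\top+(1+w)I,\quad K_2\succeq I,\quad \tau_i^{-1}\succeq\big(\tfrac32+w\big)I. \tag{8}
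$$

*Then*

$$
a^{-4}\|e\|^2+\sum_{i=1}^2\big(\|s_i\|^2+\|y_i\|^2\big)\ \lhd\ \frac{2+w}{2+2w}\cdot\frac Ew\ <\ \frac Ew. \tag{9}
$$

*Proof:* Put $p=1+w$ and $m=(1+1/p)E/(2p)$. Apply Lemma 1 with $\delta=0$ to the equations of (4), in order:

| $x$ | $M$ | $v$ | $c$ | Conclusion |
|---|---|---|---|---|
| $y_i$ | $I$ | $-\dot x_{id}$ | $2p$ | $\Vert y_i\Vert^2\lhd\epsilon_i^2/(2p)$ |
| $s_2$ | $0$ | $0$ | $2$ | $\Vert s_2\Vert^2\lhd0$ |
| $s_1$ | $M_1$ | $s_2+y_2$ | $p$ | $\Vert s_1\Vert^2\lhd\epsilon_2^2/(2p^2)$ |
| $e$ | $M_0$ | $s_1+y_1$ | $w$ | $a^{-4}\Vert e\Vert^2\lhd m/w$ |

The last row uses the triangle and Cauchy–Schwarz inequalities:

$$
\|s_1+y_1\|^2\lhd\frac{(\epsilon_1+\epsilon_2/\sqrt p)^2}{2p}\le m.
$$

The bounds for $y_1,y_2,s_2,s_1$ sum to at most $m$. The total is therefore at most $m+m/w=(1+p)E/(2pw)$, which is (9). ∎

### B. Analysis of the Range Controller

**THEOREM 1** ([1, Theorem 1]) *Consider the range loop under Assumption 1. Suppose that $|d_i|<\bar d_i<k_i$ for $i=0,1,2$, and that*

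$$
K_0>\tfrac12M_0^2+w,\quad K_1>\tfrac12M_1^2+1+w,\quad K_2>1+w,\quad \tau_1^{-1},\tau_2^{-1}>\tfrac32+w.
$$

*Then (9) holds with $a=1$. In particular, the errors are uniformly ultimately bounded within $\Omega$.*

*Proof:* The gain inequalities imply (8), and $x\,(d_i-k_in(x))\le(|d_i|-k_i)|x|\le0$ for every real $x$. Apply Proposition 1. ∎

### C. Analysis of the Bearing Angle Controller

The hypotheses of [1, Theorem 2] are, for $i=1,2$,

$$
\begin{gathered}
2K_0\succeq M_0M_0^\top+wI,\qquad 2K_1\succ G_1^\top G_1+(2+w)I,\qquad 2K_2\succ(2+w)I,\\
\tau_i^{-1}\succ\big(\tfrac32+w\big)I,\qquad k_0>\frac{\|d_0\|\,\|e\|}{\|Be\|}\ \ (e\neq0),\qquad k_i>\|s_i\|\,\|d_i\|.
\end{gathered} \tag{10}
$$

To obtain the particular set $\Omega$, we use three further conditions, with $a$ as in (7):

- **(A)** $k_i\ge\|d_i\|$ for $i=1,2$.
- **(B)** $2K_1\succeq G_1G_1^\top+(1+w)I$.
- **(C)** $2K_0\succeq M_0M_0^\top+a^4wI$.

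Condition (A) replaces the last inequality of (10). Conditions (B) and (C) already follow from (10) when the sideslip is at most $30^\circ$ and both $\bar e_j$ are at most one radian (Remark 2).

**THEOREM 2** *Consider the bearing loop under Assumption 1 and (10), starting inside the box.*

1. *The errors are uniformly ultimately bounded, and $e$ remains in a compact subset of the open box.*
2. *If (A) and (B) hold, then so does (9).*
3. *If (A), (B), and (C) hold, then the errors are uniformly ultimately bounded within $\Omega$.*

*Under (A), the inequalities $k_i>\|s_i\|\|d_i\|$ may be omitted from (10).*

*Proof:* For $e\ne0$, the condition on $k_0$ gives

$$
(Be)^\top\rho_0\le\|Be\|\big(\|d_0\|-k_0\|Be\|/\|e\|\big)\le0,
$$

and the left side vanishes at $e=0$. Also, $s_i^\top\rho_i\le(\|d_i\|-k_i)\|s_i\|$, which is nonpositive under (A). Proposition 1 now gives part 2. Under (C), we may take $c=a^4w$ in the last row of its table. That row becomes $\|e\|^2\lhd m/w$, so (9) holds without the weight $a^{-4}$. This is part 3.

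For part 1, either (A) or the last inequality of (10) gives $s_i^\top\rho_i\le k_i$. The condition on $K_1$ in (10) gives $\|G_1\|^2\le2\|K_1\|$ and $2K_1\succeq I+pI$, where $p=1+w$. Use the same table with $\delta=k_i$ in the row of $s_i$, and with $M=I$ and $v=G_1(s_2+y_2)$ in the row of $s_1$. The bounds on $y_i$ are unchanged, and

$$
\|s_2\|^2\lhd k_2,\qquad \|s_1\|^2\lhd S:=\frac{4\|K_1\|\big(k_2+\epsilon_2^2/(2p)\big)+2k_1}{p},\qquad \frac{\Phi(e)}{a^2}\lhd\frac{2S+\epsilon_1^2/p}{w}.
$$

These constants do not depend on the initial set. Finally, $\Phi(e)$ is bounded on all of $[0,T)$, and the sublevel sets of $\Phi$ are compact subsets of the open box. ∎

*Remark 2* Condition (C) follows from (10) when $a\le1$. Condition (B) follows from (10) when $K_1$ is a multiple of $I$, because $G_1^\top G_1$ and $G_1G_1^\top$ have the same eigenvalues.

Condition (B) also follows for every diagonal $K_1$ when $|\beta|\le\pi/6$. Each column of (2) has norm at least one, so the diagonal entries in (10) give $2K_1\succeq(3+w)I$. The eigenvalues of

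$$
G_1G_1^\top=\begin{bmatrix}\sec^2\beta&0&-\tan\beta\sec\beta\\0&1&0\\-\tan\beta\sec\beta&0&\sec^2\beta\end{bmatrix}
$$

are $1$ and $(1\pm\sin\beta)^{-1}$, all of which are then at most $2$.

*Remark 3* The three conditions correspond to three slips in [1]. In (65) there, the switching term contributes $-k_i$ instead of $-k_i\|s_i\|$, and $G_1^\top G_1$ appears in place of $G_1G_1^\top$. In addition, (66) controls $\|Be\|$, whereas $\Omega$ involves $\|e\|$. The bound (67) of [1] does retain a weight $\lambda_{\min}(B^\top B)$. Its infimum over the box is the weight $a^{-4}$ in (9).

*Remark 4* Constraint satisfaction is deduced in [1, Remark 8] from a lemma that requires a nonincreasing Lyapunov function, although decrease is argued only outside a bounded set. The proof above needs only that $\Phi(e)$ is bounded.

## IV. Examples

We now show that (10), together with any two of (A)–(C), does not force the errors into $\Omega$.

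In each example, $h_1(x_1)=[I_2\ \ 0]x_1$, the map $h_2$ is the identity, $G_2=I$, and $G_1$ is the matrix (2) frozen at $\alpha=0$ and a constant $\beta$. We prescribe $x_{id}$ and give a solution of (4) with $y_i(0)=0$. It becomes a solution of (1) and (3) on setting $x_{ic}=x_{id}+y_i$, $x_i=x_{ic}+s_i$, and $u=0$, and defining $f_0,f_1,f_2$ as functions of time by (3). The examples thus concern the strict-feedback structure on which the argument of [1] rests. They are not claimed to be flights of a particular aircraft.

Write $\iota=(1,0,0)^\top$. Unless changed below, the data are

$$
w=1,\quad \beta=0,\quad G_0=K_0=I,\quad K_1=K_2=3I,\quad \tau_i=\tfrac13I,\quad k_i=1,\quad \bar e_j=1,\quad d_i=0,\quad \dot x_{id}=0.
$$

These satisfy (10) and (A)–(C), since $G_1$ is orthogonal at $\beta=0$.

*Example 1* (Only (A) fails) Take $s_2=\iota/4$, $d_2=7\iota/4$, and $d_1=-G_1s_2$, with all other errors zero and $n(0)=0$. This is an equilibrium of (4). The inequalities (10) hold, because $\|s_2\|\|d_2\|=7/16<1$ and $s_1=0$. With $\epsilon_1=\epsilon_2=0.1$, we have $\|s_2\|^2=1/16>0.02=E/w$ for all time.

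*Example 2* (Only (B) fails) Take $\sec\beta=16$ with $\tan\beta=\sqrt{255}$, and $K_1=\operatorname{diag}(400,3,3)$. Then (10) holds, because

$$
2K_1-G_1^\top G_1-3I=\begin{bmatrix}286&\sqrt{255}&0\\ \sqrt{255}&2&0\\0&0&2\end{bmatrix}\succ0.
$$

Let $\dot x_{2d}=-3\iota$ and $s_2=y_1=0$, so that $y_2=(1-\exp(-3t))\iota$. For $(s_1,e)$, take a Filippov solution starting at zero. Such a solution exists because the right side is measurable and locally bounded, and it continues as long as it stays in a compact subset of the domain [10]. By the bounds in part 1 of Theorem 2, it is defined for all time. The third component $\eta$ of $s_1$ satisfies

$$
\dot\eta\ge-3\eta-1+16\big(1-\exp(-3t)\big),
$$

so $\liminf\eta\ge5$. With $\epsilon_1=1$ and $\epsilon_2=4$, we obtain $\liminf\|s_1\|^2\ge25>17=E/w$.

*Example 3* (Only (C) fails) Take

$$
\bar e_j=1.5,\quad w=0.01,\quad G_0=0.1I,\quad K_0=0.01I,\quad k_0=10^{-4},\quad \tau_i=\tfrac58I,\quad \dot x_{1d}=-0.04\iota.
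$$

Then (10), (A), and (B) hold. Let $s_1=s_2=y_2=0$ and $e=(\eta,0)$, with $\eta(0)=0.5$. We have $y_1=0.025(1-\exp(-1.6t))\iota$ and, while $\eta>0$,

$$
\dot\eta=-\frac{0.01\eta+10^{-4}}{2.25-\eta^2}+0.0025\big(1-\exp(-1.6t)\big).
$$

For $0<\eta\le0.45$, the fraction is at most $0.0023$, so $\dot\eta\ge-0.0025\exp(-1.6t)$. Hence $\eta\ge0.45-0.0025/1.6>0.44$ throughout. The solution is defined for all time, since $\dot\eta<0$ near $\eta=1.5$. With $\epsilon_1=0.041$ and $\epsilon_2=0.001$, we obtain $\|e\|^2>0.1936>0.1682=E/w$ for all time.

## V. Conclusions

In this paper, we analyzed both loops of the IGC law of [1] by applying one completed square along a cascade. For well-defined solutions with bounded command rates, this proves the range theorem as stated. It also proves ultimate boundedness and constraint satisfaction for the bearing loop under the original hypotheses. The stated bearing set is recovered under (A)–(C), none of which can be omitted for general strict-feedback systems. The bounded-rate assumption is inherited from [1] and is restrictive, because the virtual commands contain switching terms. Verifying it, along with solvability of the control law, for the full aircraft model remains a separate problem.
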